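\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A gap-free size bound for the self-consistent field iteration\\ at stable closed-shell solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the local convergence factor of the self-consistent field (SCF) iteration by the size of the system, with no dependence on the eigenvalue gaps. The results concern closed-shell Aufbau solutions in $\RR^3$ with an arbitrarily small positive gap that are stable under spin-unrestricted and complex variations. For the Hartree-Fock model of a molecule with $N$ electrons and $M$ point nuclei, in the complete basis, the convergence factor is at most $C(N+M+\TT)^{2/3}$. Here $\TT$ is the length of a shortest spanning tree of the nuclei and $C$ is an absolute constant. For the Kohn-Sham model with Dirac exchange the factor is at most $7N^{2/3}$ in every basis, and for Hartree-Fock in a localized basis of size $n$ it is $O(n^{2/3})$. In each case we also bound the number of large eigenvalues of the Jacobian. Examples with general one-body matrices show that the exponents are optimal for finite bases and that stability cannot be omitted.
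\end{abstract}

\section{Introduction}
Let $\HH\subset H^1(\RR^3)$ be a space of real functions, with the $L^2$ inner product. For a symmetric operator with kernel $P(x,x')$, put $\varrho_P(x)=P(x,x)$ and let $K_P$ have the kernel $P(x,x')/|x-x'|$. Given $a,b\ge0$, define, in atomic units and as a quadratic form on $\HH$,
\[
A(P)=A_0+2\varrho_P*|\cdot|^{-1}-aK_P-\tfrac43 b\,\varrho_P^{1/3}.
\]
We study the nonlinear eigenvalue problem of finding orthonormal $\phi_1,\dots,\phi_p\in\HH$ such that
\begin{equation}\label{eq:prob}
A(P_*)\phi_i=\lambda_i\phi_i,\qquad P_*(x,x')=\sum_{i=1}^p\phi_i(x)\phi_i(x'),
\end{equation}
where $\lambda_1\le\dots\le\lambda_p$ are the lowest eigenvalues of $A(P_*)$. It describes $N=2p$ electrons in doubly occupied orbitals. Hartree-Fock theory is the case $a=1$, $b=0$. Kohn-Sham theory with Dirac exchange is the case $a=0$, $b=\frac32(\frac3{4\pi})^{1/3}$, and hybrid models have $a,b>0$.

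We use two settings. In a \emph{finite basis}, $\dim\HH=n>p$ and $A_0$ is any symmetric matrix. In the \emph{complete basis}, $\HH=H^1(\RR^3)$ and
\[
A_0=-\tfrac12\Delta-V,\qquad V(x)=\sum_{j=1}^M\frac{Z_j}{|x-R_j|},\qquad Z_j>0.
\]
The SCF iteration is $P_{k+1}=\Psi(P_k)$, where $\Psi(P)$ projects onto the $p$ lowest eigenvectors of $A(P)$. Its convergence factor $c$ is the spectral radius of the Jacobian $J$ of $\Psi$ at $P_*$. Eigenvalues of $J$ below $-1$ make the iteration diverge, and their size determines how strongly it must be damped.

Most of the convergence theory is phrased in terms of gaps. Upadhyaya, Jarlebring and Rubensson \cite{UJR} bound $c$ by the reciprocals of the first and higher gaps, weighted by the action of the nonlinearity on pairs of eigenvectors. They thereby quantify Stanton's observation \cite{Stanton} that divergence tends to come from several excitations acting together. The gap also enters the estimates of \cite{CZBL,BLL,CKL}, and a uniform gap is assumed for the plain iteration in \cite{CLB,Levitt12}. These results do not tell us, from the molecule alone, how large $c$ can be.

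A second line of work concerns the size of the system. Calculations for periodic metals give eigenvalues of order $-L^2$ in a cell of length $L$, an effect called charge sloshing; see \cite{Annett,HL}, and \cite{Levitt20} for a rigorous treatment of screening in a crystal at positive temperature. For a cube this suggests $c\sim N^{2/3}$. The prefactor is a density of states, for which there is no obvious bound in a molecule with many nearly degenerate levels.

It is also known that stability of the solution confines the spectrum of $J$ to $(-\infty,1]$; see \cite{FC,DZ,CKL}, and \cite{BLT} for the eigenvalues close to $1$ near a magnetic transition.

We show that stability, when spin is included, controls the other end of the spectrum as well. A stable solution (Definition~\ref{def:stable}) satisfies
\begin{equation}\label{eq:main}
\spec(J)\subset[-C\NN^{2/3},1],\qquad \nu(t)\le C\NN t^{-3/2}\quad\text{for }t\ge C,
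\end{equation}
where $\nu(t)$ counts the eigenvalues below $-t$, in each of the following cases.
\begin{itemize}
\item For $b>0$ and any basis, $\NN=N$ and $C$ depends only on $b$ (Theorem~\ref{thm:local}).
\item For $a>0$ and a localized finite basis, $\NN=n$ and $C$ depends only on $a$ and the localization constant (Theorem~\ref{thm:basis}).
\item For Hartree-Fock in the complete basis, $\NN=N+M+\TT$ and $C$ is absolute (Theorem~\ref{thm:molecule}). Here $\TT$ is the length of a shortest spanning tree of the nuclei. The charges and the geometry are arbitrary.
\end{itemize}
No gap appears in these bounds. In particular, for neutral molecules with $Z_j\ge1$ that are connected by bonds of bounded length, the growth $N^{2/3}$ predicted for a metallic cube is an upper bound at every stable closed-shell solution. To our knowledge no gap-free bound of this order was known. We prove that the exponents are optimal in the first two cases. We do not prove optimality in the third.

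The starting idea is Stoner's criterion \cite{Stoner}: a system with too large a density of states becomes magnetic. We use it in reverse, to bound a weighted sum over all the higher gaps. A relative for the first gap is the theorem of Bach, Lieb, Loss and Solovej \cite{BLLS} that unrestricted Hartree-Fock minimizers have no unfilled shells. Most of our work goes into estimating the weight for a general molecule.

We end this section with notation and definitions. Write $F=A(P_*)$, $\Phi=(\phi_1,\dots,\phi_p)^T$ and $\varrho=|\Phi|^2$, so that $\int\varrho=p$. Let
\[
D(f)=\iint\frac{f(x)f(x')}{|x-x'|}\,dx\,dx',\qquad
\Ex(Y)=\iint\frac{|Y(x,x')|^2}{|x-x'|}\,dx\,dx'.
\]
Both forms are nonnegative. A quadratic form and its symmetric bilinear form are denoted by the same letter.

\begin{definition}[Gap]
The gap $\delta$ is the bottom of the spectrum of $F-\lambda_p$ on the orthogonal complement of $\phi_1,\dots,\phi_p$.
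\end{definition}
We always assume $\delta>0$, so that $\Psi(P_*)$ is well defined.

\begin{definition}[Excitation]
An excitation is a vector $y\in\HH^p$ whose components are orthogonal to all $\phi_i$. The space of excitations is $\YY$. To $y$ we associate the kernel $Y(x,x')=y(x)^T\Phi(x')$, the transition density $\tau_y=y^T\Phi$, and
\[
\Omega(y)=\sum_{i=1}^p\langle y_i,(F-\lambda_i)y_i\rangle,\qquad
S(y)=\frac a2\Ex(Y+Y^T)+\frac{8b}9\int\varrho^{-2/3}\tau_y^2 .
\]
The last integrand is zero where $\varrho=0$.
\end{definition}
Since $\delta>0$, the norm $\Omega^{1/2}$ is equivalent to the $H^1$ norm on $\YY$.

\begin{definition}[Stability]\label{def:stable}
A solution of \eqref{eq:prob} is \emph{stable} if, for all $y\in\YY$,
\begin{equation}\label{eq:stable}
S(y)\le\Omega(y)\qquad\text{and}\qquad \frac a2\Ex(Y-Y^T)\le\Omega(y).
\end{equation}
\end{definition}
These are the standard tests for instability towards spin-unrestricted and towards complex orbitals \cite{SP}. They are a real restriction. For example, molecules with strongly stretched bonds typically fail them.

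\section{Convergence characterization}
\subsection{Main theory}
We first recall the origin of \eqref{eq:stable}. The unrestricted energy of two projectors of rank $p$ is
\[
\mathcal E(P_\uparrow,P_\downarrow)=\frac12D(\varrho_{P_\uparrow}+\varrho_{P_\downarrow})
+\sum_{s=\uparrow,\downarrow}\Big(\operatorname{Tr}(A_0P_s)-\frac a2\Ex(P_s)-b\int\varrho_{P_s}^{4/3}\Big).
\]
For $|\zeta_s|=1$, the projector onto the span of the functions $\phi_i+t\zeta_sy_i$ is
\[
P_s(t)=P_*+t(\zeta_sY+\bar\zeta_sY^T)+t^2(YY^T-Y^TY)+O(t^3).
\]
The energy is twice differentiable along these curves, because $\Phi\mapsto\int|\Phi|^{8/3}$ is $C^2$ on $L^{8/3}$. For $(\zeta_\uparrow,\zeta_\downarrow)=(1,-1)$, $(\mathrm i,\mathrm i)$ and $(1,1)$, the coefficient of $t^2$ is, respectively,
\begin{equation}\label{eq:second}
2\big(\Omega(y)-S(y)\big),\qquad 2\Omega(y)-a\Ex(Y-Y^T),\qquad 2\big(\Omega(y)+4D(\tau_y)-S(y)\big).
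\end{equation}
So a solution is stable whenever $(P_*,P_*)$ is a local minimizer of $\mathcal E$ among complex projectors.

The Jacobian is given by first-order perturbation theory \cite[Lemma~2.1]{UJR}. A perturbation $B$ of $F$ changes the projector by $Y'+Y'^T$, where $\Omega(z,y')=-\sum_i\langle z_i,B\phi_i\rangle$ for all $z\in\YY$. The range of the Jacobian therefore consists of excitations, and its nonzero spectrum is that of its restriction $J$ to $\YY$. Taking for $B$ the derivative of $A$ in the direction $Y+Y^T$ gives
\begin{equation}\label{eq:J}
\Omega(z,Jy)=S(z,y)-4D(\tau_z,\tau_y),\qquad y,z\in\YY .
\end{equation}
For $b>0$ this derivation requires $A$ to be differentiable at $P_*$. Formula \eqref{eq:J} makes sense in any case, and we take it as the definition of $J$.

The operator $J$ is bounded and self-adjoint for the inner product $\Omega$. Let $\nu(t)$ be the supremum of the dimensions of subspaces whose nonzero elements satisfy $\Omega(y,Jy)<-t\,\Omega(y)$. When finite, this is the number of eigenvalues below $-t$, with multiplicity.

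We will need the $p\times p$ matrices
\[
G(x)=\int\frac{\Phi(x')\Phi(x')^T}{|x-x'|}\,dx',\qquad E=\diag(\lambda_p-\lambda_1,\dots,\lambda_p-\lambda_p).
\]
The first is positive definite and the second is positive semidefinite.

\begin{lemma}[Consequences of stability]\label{lem:stab}
At a stable solution,
\begin{equation}\label{eq:exchange}
a\int y^TGy\le\Omega(y)\qquad\text{for all }y\in\YY .
\end{equation}
Moreover, with $\gamma=\sup_{y\ne0}4D(\tau_y)/\Omega(y)$, we have $\spec(J)\subset[-\gamma,1]$ and $\gamma-1\le c\le\max\{1,\gamma\}$.
\end{lemma}
\begin{proof}
We have $\Ex(Y+Y^T)+\Ex(Y-Y^T)=4\Ex(Y)$ and $\Ex(Y)=\int y^TGy$. Adding the inequalities \eqref{eq:stable} gives \eqref{eq:exchange}. The rest follows from \eqref{eq:J} and $0\le S\le\Omega$.
\end{proof}

Let $\dot H^1$ be the space of real $U\in L^6(\RR^3)$ with $\nabla U\in L^2$.

\begin{theorem}[Sum over all gaps]\label{thm:sum}
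At a stable solution,
\begin{equation}\label{eq:sum}
\Big(\int U\tau_y\Big)^2\le\Omega(y)\int\kappa\,U^2\qquad\text{for all }y\in\YY,\ U\in\dot H^1,
\end{equation}
with either of the weights
\begin{align}
\kappa&=\frac9{8b}\,\varrho^{2/3}&&\text{if }b>0,\label{eq:kb}\\
\kappa&=\Big(1+\frac1a\Big)\Phi^T(G+E)^{-1}\Phi&&\text{if }a>0.\label{eq:ka}
\end{align}
\end{theorem}
\begin{proof}
By the Cauchy-Schwarz inequality it suffices to show that $\int\tau_y^2/\kappa\le\Omega(y)$. For \eqref{eq:kb} this follows from $S\le\Omega$. For \eqref{eq:ka}, note that
\[
\Omega(y)=\sum_i\langle y_i,(F-\lambda_p)y_i\rangle+\int y^TEy\ge\int y^TEy .
\]
With \eqref{eq:exchange} this gives $\int y^T(G+E)y\le(1+1/a)\,\Omega(y)$. Finally, at every point,
\[
\tau_y^2\le\big(\Phi^T(G+E)^{-1}\Phi\big)\big(y^T(G+E)y\big).\qedhere
\]
\end{proof}

In a finite basis, let $(\lambda_j,\phi_j)$, $j>p$, be the remaining eigenpairs of $F$. Maximizing over $y$ turns \eqref{eq:sum} into
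\[
\sum_{i\le p<j}\frac{\big(\int U\phi_i\phi_j\big)^2}{\lambda_j-\lambda_i}\le\int\kappa\,U^2 .
\]
The left side contains every higher gap of \cite{UJR}, while the right side involves only occupied orbitals and their energies. A stable solution may have many small gaps, but the corresponding excitations cannot couple strongly to a common potential.

\subsection{Counting the amplified modes}
We use the Cwikel-Lieb-Rozenblum inequality \cite{FLW} in the following form. Let $0\le v\in L^{3/2}(\RR^3)$. A subspace of $\dot H^1$ whose nonzero elements satisfy $\int vU^2>\int|\nabla U|^2$ has dimension at most $C\int v^{3/2}$, with $C$ absolute.

\begin{lemma}[Eigenvalue count]\label{lem:count}
Suppose that \eqref{eq:sum} holds and that, for some $\alpha\ge0$ and $0\le\kappa_1\in L^{3/2}$,
\begin{equation}\label{eq:split}
\int\kappa\,U^2\le\alpha\int|\nabla U|^2+\int\kappa_1U^2\qquad\text{for all }U\in\dot H^1 .
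\end{equation}
Then $\nu(t)\le Ct^{-3/2}\int\kappa_1^{3/2}$ for $t>32\pi\alpha$, with $C$ absolute.
\end{lemma}
\begin{proof}
Take a subspace as in the definition of $\nu(t)$. Since $S\ge0$, its nonzero elements satisfy $4D(\tau_y)>t\,\Omega(y)$. The potential $U_y=\tau_y*|\cdot|^{-1}$ lies in $\dot H^1$, because $\tau_y\in L^{6/5}$, and
\begin{equation}\label{eq:pot}
D(\tau_y)=\int U_y\tau_y=\frac1{4\pi}\int|\nabla U_y|^2 .
\end{equation}
Hence $y\mapsto U_y$ is injective on the subspace, and \eqref{eq:sum} gives
\[
\int\kappa\,U_y^2\ge\frac{D(\tau_y)^2}{\Omega(y)}>\frac t{16\pi}\int|\nabla U_y|^2 .
\]
By \eqref{eq:split}, $\int\kappa_1U_y^2>\frac t{32\pi}\int|\nabla U_y|^2$. Apply the Cwikel-Lieb-Rozenblum inequality with $v=32\pi\kappa_1/t$.
\end{proof}

To prove \eqref{eq:main} it is thus enough to establish \eqref{eq:split} with $\alpha\le C$ and $\int\kappa_1^{3/2}\le C\NN$. Indeed, $\nu(t)$ then vanishes when $t$ is a large multiple of $\NN^{2/3}$, and Lemma~\ref{lem:stab} bounds the upper end of the spectrum.

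\section{Convergence factor bounds and their interpretation}
\subsection{Local exchange}
\begin{theorem}[Kohn-Sham and hybrid models]\label{thm:local}
Let $b>0$ and $a\ge0$. In a finite or the complete basis, every stable solution satisfies \eqref{eq:main} with $\NN=N$ and $C$ depending only on $b$. Explicitly,
\[
c\le\max\big\{1,\ 6(4/\pi)^{1/3}\,b^{-1}N^{2/3}\big\}.
\]
For Dirac exchange this gives $c\le7N^{2/3}$.
\end{theorem}
\begin{proof}
The weight \eqref{eq:kb} has $\int\kappa^{3/2}=(9/(8b))^{3/2}N/2$, so we may take $\alpha=0$ and $\kappa_1=\kappa$. For the explicit bound, use H\"older's inequality and the sharp Sobolev inequality $3(\pi/2)^{4/3}\|U\|_6^2\le\|\nabla U\|_2^2$ in \eqref{eq:sum}, with $U=U_y$. By \eqref{eq:pot},
\[
\gamma\le\frac{16\pi\|\kappa\|_{3/2}}{3(\pi/2)^{4/3}}=6(4/\pi)^{1/3}b^{-1}N^{2/3}.
\]
For Dirac exchange the coefficient is $4(16/3)^{1/3}<7$.
\end{proof}

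\subsection{Localized bases}
Without local exchange we must use the weight \eqref{eq:ka}. It has the variational description
\begin{equation}\label{eq:var}
\kappa(x)=\Big(1+\frac1a\Big)\max\big\{(\xi^T\Phi(x))^2:\ \xi\in\RR^p,\ \xi^T(G(x)+E)\xi=1\big\},
\end{equation}
so it measures how sharply an occupied function $\xi^T\Phi$ can peak at $x$.

\begin{definition}[Localized basis]
A finite basis is \emph{localized} with constant $C_0$ if $\HH$ has an orthonormal basis with $|\chi_j(x)|\le C_0(1+|x-x_j|)^{-4}$, $j=1,\dots,n$, and every unit ball contains $x_j$ for at most $C_0$ indices $j$.
\end{definition}
This is a weak form of the decay used in linear scaling methods for orthogonalized atom-centered bases \cite{BBR}.

\begin{theorem}[Exact exchange in a localized basis]\label{thm:basis}
Let $a>0$ and $b\ge0$. In a localized basis, every stable solution satisfies \eqref{eq:main} with $\NN=n$ and $C$ depending only on $a$ and $C_0$.
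\end{theorem}
\begin{proof}
Let $f=\xi^T\Phi$ with $\xi$ as in \eqref{eq:var}. Then $\int f(z)^2|x-z|^{-1}dz\le1$, so
\[
\langle\chi_j,f\rangle^2\le\int\chi_j(z)^2|x-z|\,dz\le C(1+|x-x_j|).
\]
Expanding $f(x)$ in the basis gives $\kappa(x)^{1/2}\le C\sum_j(1+|x-x_j|)^{-7/2}$. The sum is bounded uniformly in $x$ and has integral at most $Cn$. Hence $\int\kappa^{3/2}\le Cn$, and we take $\alpha=0$, $\kappa_1=\kappa$.
\end{proof}

\subsection{Molecules in the complete basis}
The constant in Theorem~\ref{thm:basis} grows when the basis is refined. Our main theorem involves no basis and makes no assumption on the shape or decay of the orbitals.

\begin{theorem}[Hartree-Fock molecules]\label{thm:molecule}
Let $a=1$ and $b=0$, in the complete basis. Let $\TT$ be the total edge length of a shortest tree with vertices $R_1,\dots,R_M$. Every stable solution satisfies \eqref{eq:main} with $\NN=N+M+\TT$ and an absolute constant $C$. In particular,
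\[
c\le C(N+M+\TT)^{2/3}.
\]
\end{theorem}

We bound $\kappa$ by a local elliptic estimate, which needs a length scale at each point. Far from the nuclei this scale comes from stability. Near them it comes from counting occupied levels.

In this subsection $C$ denotes absolute constants, and
\[
d(x)=\min_j|x-R_j|,\qquad \mu(x,r)=\int_{B(x,r)}\varrho,\qquad \omega(x)=\|G(x)\|_2,
\]
\[
W=\lambda_p+V-2\varrho*|\cdot|^{-1},\qquad w=\Phi^T(G+E)\Phi .
\]
Thus $F-\lambda_p=-\frac12\Delta-W-K_{P_*}$, where $\langle v,K_{P_*}v\rangle=\sum_iD(v\phi_i)\ge0$. By elliptic regularity the orbitals lie in $H^2$, so they are bounded, and they are smooth away from the nuclei \cite{LS}. Equation \eqref{eq:prob} can be written as the system
\begin{equation}\label{eq:system}
-\tfrac12\Delta\Phi=(W+G-E)\Phi .
\end{equation}

\subsubsection{Local estimates}
\begin{lemma}[Local energy]\label{lem:energy}
If $2r<d(x)$, then, with suprema taken over $B(x,2r)$,
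\[
\int_{B(x,r)}w\le\big(\sup W_++r^{-2}+2\min\{1,\sup\omega\}\big)\,\mu(x,2r).
\]
\end{lemma}
\begin{proof}
Let $0\le\eta\le1$ equal $1$ on $B(x,r)$ and $0$ outside $B(x,2r)$, with $|\nabla\eta|\le1/r$. Testing \eqref{eq:system} with $\eta^2\Phi$ gives
\[
\int\eta^2w+\frac12\|\nabla(\eta\Phi)\|^2=\int\Big(W\eta^2+\frac12|\nabla\eta|^2\Big)\varrho+2\int\eta^2\Phi^TG\Phi .
\]
The last integral is at most $\sup\omega\int\eta^2\varrho$. Alternatively, apply the hydrogen inequality $\int g(z)^2|z-z'|^{-1}dz\le\frac14\|\nabla g\|^2+\|g\|^2$ to $g(z)=\eta(z)\Phi(z)^T\Phi(z')$ and integrate in $z'$. By orthonormality, the same integral is at most $\frac14\|\nabla(\eta\Phi)\|^2+\int\eta^2\varrho$. The two bounds give the claim.
\end{proof}

\begin{lemma}[Pointwise bound]\label{lem:point}
If $2r<d(x)$ and $W\le\Gamma r^{-2}$ on $B(x,2r)$, where $\Gamma\ge1$, then
\[
\kappa(x)\le C\Gamma^2\Big[r^{-2}+r\Big(r^{-2}+\min\Big\{1,\sup_{B(x,2r)}\omega\Big\}\Big)\mu(x,2r)\Big].
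\]
\end{lemma}
\begin{proof}
Take $\xi$ as in \eqref{eq:var}, and put $f=\xi^T\Phi$ and $h(z)=\xi^T(G(z)+E)\xi$. The function $h$ is superharmonic, and $h(x)=1$. Since $G,E\ge0$, we have $|\xi^T(G-E)\Phi|\le\sqrt{hw}$. By \eqref{eq:system} and Kato's inequality,
\[
-\Delta|f|\le2\Gamma r^{-2}|f|+2\sqrt{hw}\qquad\text{on }B=B(x,r).
\]
The mean value inequality gives
\[
|f(x)|\le C\Gamma r^{-2}\int_B\frac{|f(z)|}{|x-z|}\,dz+\int_B\frac{\sqrt{h(z)w(z)}}{|x-z|}\,dz,
\]
where the average of $|f|$ over $B$ has been absorbed into the first term.

We have $\int f^2|x-z|^{-1}dz\le1$ and $\int_B|x-z|^{-1}dz=2\pi r^2$, so the first term is at most $C\Gamma/r$. The spherical means of $h$ about $x$ are at most $1$, so $\int_Bh\,|x-z|^{-2}dz\le4\pi r$. The second term is therefore at most $(4\pi r\int_Bw)^{1/2}$. Now use Lemma~\ref{lem:energy}.
\end{proof}

\subsubsection{The region far from the nuclei}
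For a unit vector $\xi\in\RR^p$, put $u_\xi=W+\xi^T(G-E)\xi$, and let $u=\max_\xi u_\xi$. Away from the nuclei $u$ is continuous, and
\begin{equation}\label{eq:subharm}
W\le u,\qquad \Delta u_\xi=8\pi\varrho-4\pi(\xi^T\Phi)^2\ge4\pi\varrho,\qquad \Delta\varrho\ge-4u\varrho .
\end{equation}
For the first inequality take the last coordinate vector as $\xi$. The third follows from \eqref{eq:system}.

The next estimate is of Sommerfeld type. Related bounds for energy minimizers were obtained by comparison with Thomas-Fermi theory in \cite{Solovej,Goto}. Our proof uses stability instead, together with a point selection argument as in \cite{CS}.

\begin{lemma}[Screening]\label{lem:screen}
At a stable solution, $u\le C(d^{-2}+d^{-4})$. Moreover, where $d\ge1$,
\begin{equation}\label{eq:decay}
W\le Cd^{-2},\qquad\varrho\le Cd^{-4},\qquad\omega\le Cd^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
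\emph{Step 1. If $2/k<d(z)$ and $u\le k^2$ on $B(z,2/k)$, then $\varrho(z)\le Ck^4$.}

Let $m=\mu(z,1/k)$, which we may assume positive. Each function $k^2-u_\xi$ is nonnegative on $B(z,2/k)$ and satisfies $-\Delta(k^2-u_\xi)\ge4\pi\varrho$. The Dirichlet Green function of this ball is at least a constant times $k$ when both arguments lie in $B(z,1/k)$. Hence $u\le k^2-c_0km$ on $B(z,1/k)$, with $c_0>0$ absolute. On that ball,
\[
\Delta\varrho\ge\Lambda\varrho,\qquad \Lambda=4c_0km-4k^2 .
\]
Let $g(t)$ be $t$ times the mean of $\varrho$ over $\partial B(z,t)$. Then $g''\ge\Lambda g$, $g(0)=0$ and $g'(0)=\varrho(z)$. The solution of $g_0''=\Lambda g_0$, $g_0(0)=0$, $g_0'(0)=1$ satisfies $g_0(t)\ge t+\Lambda t^3/6\ge0$ on $[0,1/k]$. Variation of constants gives $g\ge\varrho(z)g_0$ there, so
\[
m=4\pi\int_0^{1/k}tg(t)\,dt\ge4\pi\varrho(z)\Big(\frac1{3k^3}+\frac\Lambda{30k^5}\Big)\ge\frac{8\pi c_0}{15}\,\frac{m\,\varrho(z)}{k^4}.
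\]
Division by $m$ proves the claim.

\emph{Step 2. If $3/k<d(z)$ and $u\le k^2$ on $B(z,3/k)$, then $\omega(z)\le C(k+k^2)$.}

Step 1 gives $\varrho\le Ck^4$ on $B(z,1/k)$. For a unit vector $\xi$, the function $f=\xi^T\Phi$ has $f^2\le\varrho$ and $\|f\|=1$. Split $\xi^TG(z)\xi=\int f(x)^2|z-x|^{-1}dx$ at distance $1/k$ from $z$. The two parts are at most $Ck^2$ and $k$.

\emph{Step 3. If $r<d(z)$, $u(z)=k^2>0$ and $u\le16k^2$ on $B(z,r)$, then $k^2\le C(r^{-2}+r^{-4})$.}

We may assume $kr\ge8\pi$. Step 2, with $4k$ in place of $k$, gives $\omega\le C(k+k^2)$ on $B(z,r/2)$. Fix $\xi$ with $u_\xi(z)=k^2$. Green's formula for the nonnegative function $16k^2-u_\xi$ gives
\begin{equation}\label{eq:mass}
15k^2\ge\int_{B(z,r)}\Big(\frac1{|z-x|}-\frac1r\Big)\varrho(x)\,dx\ge\frac{\mu(z,r/2)}r .
\end{equation}

Put $s=\pi/k\le r/8$. For $x\in B(z,r/4)$, let $v$ be the normalized first Dirichlet eigenfunction of $B=B(x,s)$. It is radial about $x$, and $\frac12\|\nabla v\|^2=k^2/2$. We test stability with the excitation $y=(v-P_*v)\xi$. Using $K_{P_*}\ge0$ and $\langle\phi_i,v\rangle^2\le\int_B\phi_i^2$, we find
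\begin{align*}
\Omega(y)&=\langle v,(F-\lambda_p)v\rangle+\sum_i(\lambda_p-\lambda_i)\langle\phi_i,v\rangle^2+\xi^TE\xi\,\|v-P_*v\|^2\\
&\le\frac{k^2}2-\int Wv^2+\int_Bw+\xi^TE\xi .
\end{align*}
With $G_\xi=\xi^TG\xi$ we also have
\[
\int y^TGy\ge\int G_\xi v^2-2\sum_i\langle\phi_i,v\rangle\langle\phi_i,G_\xi v\rangle\ge\int G_\xi v^2-2\mu(x,s)\sup_B\omega .
\]
Insert these bounds into \eqref{eq:exchange} and apply Lemma~\ref{lem:energy}. Since $u_\xi$ is subharmonic and $v$ is radial,
\[
u_\xi(x)\le\int u_\xi v^2\le\frac{k^2}2+C(k+k^2)\,\mu(x,2s).
\]
Now average over $x\in B(z,r/4)$. The mean of $u_\xi(x)$ is at least $k^2$. By Fubini's theorem and \eqref{eq:mass}, the mean of $\mu(x,2s)$ is at most $(8s/r)^3\mu(z,r/2)\le C/(kr^2)$. Hence $k^2\le C(1+k)r^{-2}$. The cases $k\le1$ and $k>1$ give the claim.

\emph{Step 4. Conclusion.}

Suppose $u(x_0)>0$. Put $q(t)=t^{-2}+t^{-4}$ and $t(z)=d(x_0)/2-|z-x_0|$. On $B(x_0,d(x_0)/2)$, the function $u(z)/q(t(z))$ is continuous and tends to zero at the boundary. It has a positive maximum at some point $z$. With $r=t(z)/2$ we get $u\le u(z)q(r)/q(2r)\le16u(z)$ on $B(z,r)$. By Step 3 the maximum is at most $C$, so $u(x_0)\le Cq(d(x_0))$.

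If $d(x)\ge1$, it follows that $u\le Cd(x)^{-2}$ on $B(x,d(x)/2)$. Steps 1 and 2, with $k$ a large constant times $1/d(x)$, give \eqref{eq:decay}.
\end{proof}

\subsubsection{The region near the nuclei}
Here we count the balls that can bind a state, in the spirit of Fefferman and Phong \cite{Fefferman}.

\begin{lemma}[Length scale]\label{lem:scale}
There is a set $\Sigma$ of at most $N+M$ points, containing the nuclei, such that $\ell(x)=\operatorname{dist}(x,\Sigma)$ satisfies
\[
W(x)\le8\pi^2\ell(x)^{-2},\qquad\mu\big(x,\ell(x)/4\big)\le1\qquad\text{for }x\notin\Sigma .
\]
\end{lemma}
\begin{proof}
Call a ball $B(x,r)$ \emph{heavy} if $\mu(x,r)>1$, or if $r<d(x)$ and $W(x)>\pi^2/(2r^2)$. At most $p$ balls of the first kind are pairwise disjoint.

On a ball of the second kind $W$ is subharmonic, so the first Dirichlet eigenfunction $v$ satisfies $\frac12\|\nabla v\|^2<\int Wv^2$. Since $K_{P_*}\ge0$, having $p+1$ disjoint balls of this kind would make $F-\lambda_p$ negative on a space of dimension $p+1$. This is impossible. So at most $2p=N$ heavy balls are pairwise disjoint.

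The radii of heavy balls have a positive lower bound, because $\varrho$ is bounded and $W\le\lambda_p+\sum_jZ_j/d$. Select heavy balls one at a time, each disjoint from the earlier ones and with radius at most twice the infimum among such candidates. This stops after at most $N$ steps. Let $\Sigma$ consist of the selected centers and the nuclei.

Every heavy ball $B(x,r)$ meets a selected ball, and the first one it meets has radius at most $2r$. Thus $\ell(x)\le3r$. Consequently $B(x,\ell(x)/4)$ is never heavy. Since $\ell\le d$, this is the claim.
\end{proof}

The function $\ell^{-2}$ is not in $L^{3/2}$. We treat it by a Hardy inequality on Voronoi cells, a device related to the localized inequalities of \cite{LY}.

\begin{lemma}[Hardy inequality for many centers]\label{lem:hardy}
There is $\kappa_0\ge0$ with $\int\kappa_0^{3/2}\le C|\Sigma|$ such that
\[
\int\ell^{-2}U^2\le8\int|\nabla U|^2+\int\kappa_0U^2\qquad\text{for all }U\in\dot H^1 .
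\]
\end{lemma}
\begin{proof}
By density we may take $U\in C_c^\infty$. The Voronoi cell of $z\in\Sigma$ consists of the points $z+r\theta$ with $|\theta|=1$ and $0\le r\le R=R(z,\theta)\le\infty$. On it, $\ell=r$. Let $g(r)=U(z+r\theta)$.

Hardy's inequality states that $\int_0^Rh^2\,dr\le4\int_0^Rr^2h'^2\,dr$ if $h(R)=0$. If $R=\infty$, apply it to $g$. Otherwise apply it to $h=g\min\{1,2-2r/R\}$, which gives
\[
\int_0^Rg^2\,dr\le8\int_0^Rr^2g'^2\,dr+33\int_{R/2}^Rg^2\,dr .
\]
Integrate in $\theta$ and sum over $z$. We obtain the inequality with $\kappa_0=33\,\ell^{-2}$ where $R/2<r<R<\infty$, and $\kappa_0=0$ elsewhere. Each cell contributes at most $33^{3/2}\,4\pi\log2$ to $\int\kappa_0^{3/2}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:molecule}}
\begin{proof}
A closed path of length $2\TT$ visits all nuclei, so they can be covered by at most $1+2\TT/t$ balls of radius $t$. Therefore
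\begin{equation}\label{eq:volume}
|\{d\le t\}|\le C(t^3+\TT t^2).
\end{equation}
Summing \eqref{eq:decay} over dyadic shells gives $\int_{d\ge t}\varrho\le C(t^{-1}+\TT t^{-2})$ for $t\ge1$. We can thus fix $t_0=C(1+\TT)\ge2+\TT$ with $\int_{d\ge t_0}\varrho\le\frac12$. We estimate $\kappa(x)$ in three regions.

If $d(x)\le2$ and $x\notin\Sigma$, take $r=\ell(x)/8\le\frac14$. By Lemma~\ref{lem:scale}, $W\le Cr^{-2}$ on $B(x,2r)$ and $\mu(x,2r)\le1$. Lemma~\ref{lem:point} gives $\kappa\le C\ell^{-2}$.

If $2<d(x)<t_0$, take $r=d(x)^{5/6}/4$. All points of $B(x,2r)$ are at distance at least $d(x)/2$ from the nuclei. Lemma~\ref{lem:point} and \eqref{eq:decay} give
\[
\kappa\le C\big[r^{-2}+r(r^{-2}+d^{-1})\,r^3d^{-4}\big]\le Cd^{-5/3}.
\]

If $d(x)\ge t_0$, every point of $\{d\le t_0\}$ is within distance $d(x)+\TT+t_0\le3d(x)$ of $x$. For a unit vector $\xi$, this set carries at least half the mass of $(\xi^T\Phi)^2$. Hence $G(x)\ge(6d(x))^{-1}I$, and
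\[
\kappa\le12\,d\,\varrho\le Cd^{-3}\le C\ell^{-2}.
\]

By Lemma~\ref{lem:hardy}, \eqref{eq:split} holds with $\alpha\le C$ and $\kappa_1=C\kappa_0+Cd^{-5/3}\mathbf 1_{\{2<d<t_0\}}$. Another dyadic summation of \eqref{eq:volume} gives
\[
\int\kappa_1^{3/2}\le C(N+M)+C\int_{2<d<t_0}d^{-5/2}\le C\big(N+M+t_0^{1/2}+\TT\big)\le C\NN .
\]
Lemmas~\ref{lem:stab} and \ref{lem:count} complete the proof.
\end{proof}

\subsection{Damping}
The bounds give a damping parameter that depends on the system only through its size. Call a solution \emph{nondegenerate} with margin $\theta\in(0,1]$ if $\spec(J)\subset(-\infty,1-\theta]$. By \eqref{eq:second}, this says that the second variation among real closed-shell states is coercive.

\begin{corollary}[Damping determined by size]
Under the hypotheses of Theorem~\ref{thm:local}, \ref{thm:basis} or \ref{thm:molecule}, let the stable solution be nondegenerate with margin $\theta$, and let $C,\NN$ be as in \eqref{eq:main}.
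\begin{enumerate}
\item If $0<\beta\le(1+C\NN^{2/3})^{-1}$, then $I-\beta(I-J)$ has its spectrum in $[0,1-\beta\theta]$. For $b=0$, the iteration $P_{k+1}=(1-\beta)P_k+\beta\Psi(P_k)$ converges locally and linearly to $P_*$.
\item There are $m\le C'\NN^{1/4}\theta^{-1/2}$ numbers $\beta_j>0$, depending on $J$, such that $\prod_{j=1}^m(I-\beta_j(I-J))$ has spectral radius at most $\frac12$. Here $C'$ depends only on $C$.
\end{enumerate}
In the complete basis, convergence is measured by the trace norm of $(1-\Delta)^{1/2}(P_k-P_*)(1-\Delta)^{1/2}$.
\end{corollary}
\begin{proof}
The spectral inclusion follows from \eqref{eq:main}. Let $b=0$, so that $A$ is affine. In a finite basis, $\Psi$ is then analytic near $P_*$. In the complete basis, Hardy's inequality shows that $P\mapsto A(P)-A_0$ is bounded from the stated norm to the operator norm. The contour integral for $\Psi$ shows that it is differentiable at $P_*$ with values in the bounded operators from $H^{-1}$ to $H^1$. The Taylor remainder has rank at most $4p$, so $\Psi$ is also differentiable in the stated norm.

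The derivative of the damped map acts as $I-\beta(I-J)$ on the closed subspace $\{Y+Y^T\}$ and as $1-\beta$ on the quotient. Its spectral radius is at most $1-\beta\theta<1$, which implies local linear convergence.

For the second part we use the usual treatment of outlying eigenvalues \cite{AL}. Put $t=C\NN^{1/2}$. By \eqref{eq:main}, $O(\NN^{1/4})$ eigenvalues of $I-J$ exceed $1+t$. Take their reciprocals as parameters. The resulting factors annihilate these eigenvalues and have modulus at most one on $[\theta,1+t]$. Add the reciprocals of the zeros of the Chebyshev polynomial of this interval, of degree $\lceil((1+t)/\theta)^{1/2}\rceil$. Their factors have a product of modulus at most $2e^{-2}<\frac12$ on the interval.
\end{proof}

\section{Illustrative examples}
\subsection{Optimality of the exponents}
Fix a real $\chi\in C_c^\infty(B(0,\frac12))$ with $\|\chi\|=1$. Let $\chi_j,\chi_j'$, $j=1,\dots,p$, be its translates to $2p$ distinct points of $\mathbb Z^3$. They form a localized basis with $n=N$ and a constant that depends only on $\chi$. Put
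\[
\phi_j=(\chi_j+\chi_j')/\sqrt2,\qquad\psi_j=(\chi_j-\chi_j')/\sqrt2 .
\]
Given $g>0$, define $A_0$ by requiring $A(P_*)=g(I-P_*)$. Then $P_*$ is a solution, all its gaps equal $g$, and $\Omega(y)=g\|y\|^2$.

\begin{theorem}[Sharpness]
Let $a,b\ge0$. There are $g,\epsilon>0$ with the following property. For every even $N$ and every $1\le t\le\epsilon N^{2/3}$, the centers can be chosen so that $P_*$ is stable and $\nu(t)\ge\epsilon Nt^{-3/2}$. In particular, $c\ge\epsilon N^{2/3}$ occurs for every large even $N$.
\end{theorem}
\begin{proof}
The basis functions have disjoint supports, and $\varrho=\frac12\sum_j(\chi_j^2+\chi_j'^2)$. The Coulomb interaction of two translates of $\chi^2$ is at most $D(\chi^2)$. Expanding $Y$ in the basis therefore gives
\[
\Ex(Y\pm Y^T)\le4D(\chi^2)\|y\|^2,\qquad\int\varrho^{-2/3}\tau_y^2\le2^{2/3}\|y\|^2\int|\chi|^{8/3}.
\]
So $P_*$ is stable for $g=1+2aD(\chi^2)+2b\int|\chi|^{8/3}$, wherever the centers are.

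Let $q$ be the least positive integer with $q^2>4g(t+1)$. For small $\epsilon$ we have $q^3\le p$. Form $\lfloor p/q^3\rfloor$ groups of $q^3$ indices, and place the remaining pairs anywhere. Within a group, center the $\chi_j$ on a translate of $\{1,\dots,q\}^3$, and center the $\chi_j'$ on the same set shifted by $(5q,0,0)$.

Let $y_j=\psi_j$ for $j$ in the group and $y_j=0$ otherwise. Then $\Omega(y)=gq^3$. The density $2\tau_y=\sum_j(\chi_j^2-\chi_j'^2)$, summed over the group, consists of two opposite charges of size $q^3$. Each has diameter at most $2q$, and their distance is at least $4q$. Hence
\[
4D(\tau_y)\ge2q^6\Big(\frac1{2q}-\frac1{4q}\Big)=\frac{q^2}{2g}\,\Omega(y).
\]

The excitations of different groups are $\Omega$-orthogonal, and their Coulomb interactions tend to zero when the groups are moved apart. For large separations, $4D(\tau_y)\ge\frac{q^2}{4g}\Omega(y)>(t+1)\Omega(y)$ for all nonzero $y$ in their span. Since $S\le\Omega$, we get $\nu(t)\ge\lfloor p/q^3\rfloor\ge p/(2q^3)$. This is at least $\epsilon Nt^{-3/2}$ for small $\epsilon$.
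\end{proof}

In this example no gap is small, and each pair $(\phi_j,\psi_j)$ alone contributes a bounded amount to $\gamma$. The growth of $c$ is entirely collective, as in Stanton's observation.

\subsection{The role of the hypotheses}
Let $a=1$ and $b=0$. First take $p=1$ in the construction above, with centers so far apart that $2D(\chi_1^2,\chi_1'^2)<D(\chi^2)$. By \eqref{eq:J}, $J$ is the number
\[
J=-\frac{D(\chi^2)-2D(\chi_1^2,\chi_1'^2)}g .
\]
By \eqref{eq:second}, the solution is a strict local minimizer among real closed-shell states for every $g>0$. Yet $c\to\infty$ as $g\to0$. Minimality within the restricted model thus gives no bound in terms of size.

Next, the localization hypothesis of Theorem~\ref{thm:basis} cannot be dropped. Let $h$ be smooth and $1$-periodic, with mean square one and support in $(0,1/p)+\mathbb Z$. Let $\chi_j$ be the normalization of $\chi(x)h(kx_1-j/p)$, and let $\chi_j'$ be its translate by $(5,0,0)$. The supports are again disjoint.

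As $k\to\infty$, $\chi_j^2\to\chi^2$ weakly in $L^2$. The Coulomb kernel is compact on $L^2$ of a ball, so $D(\chi_j^2)\le2D(\chi^2)$ for large $k$. The solution is then stable for $g=4D(\chi^2)$. The excitation $y_j=\psi_j$ has $\Omega(y)=gp$ and $4D(\tau_y)\ge2p^2(1-\frac14)$. Hence $c\ge p/g-1$, which grows linearly in $n=N$.

\section{Conclusions and outlook}
At a stable closed-shell solution, small gaps alone cannot make the SCF iteration arbitrarily unstable. Stability bounds the sum over all higher gaps by a local weight. For local exchange, for localized bases and for Hartree-Fock molecules in the complete basis, this limits the convergence factor to the two-thirds power of the size and bounds the number of strongly amplified modes.

The analysis is local: it does not estimate the basin of attraction, and the rate of the damped iteration still depends on the margin $\theta$. It does not cover open shells, periodic cells, or correlation and gradient corrections to the functional. We also leave open whether the term $\TT$ in Theorem~\ref{thm:molecule} can be removed, and whether stable Hartree-Fock molecules with point nuclei attain the exponent $2/3$.

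\end{document}
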